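# Exact removal of bias, and its limits, in Birnbaum–Saunders nonlinear regression models

Claude

*Autonomous unpublished manuscript*

## Abstract

Lemonte and Cordeiro [2009, Birnbaum–Saunders nonlinear regression models, *Comput. Statist. Data Anal.*, **53**, 4441–4452] removed the $n^{-1}$ term from the bias of the maximum likelihood estimators in their models. We ask how much more of the bias of the regression parameters can be removed. We give a closed-form estimator, based on two observations per design point, that is exactly unbiased for every value of the shape parameter $\alpha$. It applies to any function of the means that extends holomorphically, with an explicit growth bound, to a strip of half-width $\pi/2$. For saturated designs this condition is also necessary, at every sample size. We then consider a one-parameter model observed at a single design point, under a Fourier regularity condition and a bound on the mean squared error. Here the critical half-width falls to $\pi/3$ when $\alpha$ is known. Below that value, and for known $\alpha$, we determine the exact exponential rate of the smallest worst-case bias. A strain–life calibration model exhibits each regime.

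## 1 Introduction

Fatigue tests are expensive, so lifetime regression models are often fitted to small samples, in which bias matters. A common model for such data is the distribution of Birnbaum and Saunders (1969). A lifetime $T$ follows it, with shape $\alpha>0$ and median $\eta>0$, if
$$\alpha^{-1}\bigl(\sqrt{T/\eta}-\sqrt{\eta/T}\bigr)$$
is standard normal. Rieck and Nedelman (1991) built a linear regression model for $\log T$. Lemonte and Cordeiro (2009) allowed a nonlinear mean and corrected the maximum likelihood estimators (MLEs) by the method of Cox and Snell (1968).

For samples without covariates, Ng et al. (2003) and Lemonte et al. (2007) proposed bias corrections, and Balakrishnan and Zhu (2014) gave further estimators. Balakrishnan and Kundu (2019) review this literature. These corrections are all approximate.

In this paper we study when the bias of the regression parameters can be made zero, and how small it can be otherwise. There are two main results.

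The first is an explicit unbiased estimator for replicated designs with unknown $\alpha$. When the number of design points equals the number of regression parameters, it estimates every function of these parameters that has an unbiased estimator at all. Thus a function that cannot be estimated without bias from two replicates cannot be so estimated from any number.

The second concerns one parameter and one design point, under condition (F) of Section 4. Let $d$ be the half-width of the largest strip in which the inverse regression function is holomorphic. For estimators with bounded mean squared error (MSE) and large $n$, the smallest worst-case bias is as follows.

| | $d<\pi/3$ | $\pi/3<d<\pi/2$ | $d>\pi/2$ |
|---|---|---|---|
| $\alpha$ known | exponentially small, with exact rate (13) | zero | zero |
| $\alpha$ unknown in $(0,\alpha_1]$ | at best exponentially small | at best exponentially small | zero |

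Rates are understood as upper limits. The middle column cannot be seen from the formulae of Lemonte and Cordeiro. Their asymptotic covariance and $n^{-1}$ bias for the regression parameters are the same whether or not $\alpha$ is known.

Several ideas come from earlier work. Unbiased estimation of functions of a normal mean goes back to Kolmogorov (1950). Stefanski (1989) and Stefanski et al. (2005) do it by evaluating an entire function $g$ at complex arguments. With two normal observations this gives $\operatorname{Re}g(\bar y+i(y_1-y_2)/2)$, the closest precedent for our formula. Analytic continuation is a familiar way to rule out unbiased estimators; see, for example, Kamath et al. (2023). Doss and Sethuraman (1989) and Liu and Brown (1993) give general obstructions to bias reduction.

Bias can be reduced to any fixed polynomial order by the iterated bootstrap (Hall and Martin, 1988) or by Taylor expansion with sample splitting (Koltchinskii and Li, 2023). We borrow the latter device to obtain efficiency. Our lower bound combines the inequality of Chapman and Robbins (1951), used at an imaginary shift, with the telescoping argument of Bernstein's converse theorem (Achieser, 1956). To our knowledge, the estimator (5), the characterization in Theorem 2 and the rate (13) are new.

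Section 2 describes the model. Section 3 constructs the unbiased estimators. Section 4 finds the smallest attainable bias. Section 5 treats special models, and Section 6 concludes.

## 2 Model specification

The log-lifetimes $y_i=\log T_i$ satisfy
$$y_i=f(x_i;\beta)+\varepsilon_i,\qquad i=1,\dots,n, \tag{1}$$
where $\beta$ lies in an open set $\mathcal B\subset\mathbb R^p$ and the $Z_i=2\alpha^{-1}\sinh(\varepsilon_i/2)$ are independent standard normal variables. With $\lambda=\alpha^{-2}$, the error density is
$$\varphi(y;\lambda)=\sqrt{\lambda/2\pi}\,\cosh(y/2)\exp\{-\lambda(\cosh y-1)\}. \tag{2}$$
Since $\cosh\varepsilon_i=1+Z_i^2/(2\lambda)$, we have $E\exp(a\cosh y_i)<\infty$ for small $a>0$.

We assume that $f$ is continuously differentiable in $\beta$ and that the $n\times p$ matrix $D$ of derivatives of the means has rank $p$. The information for $\beta$ is $K_\beta=\psi_1(\alpha)D^\top D/4$ (Lemonte and Cordeiro, 2009), where
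$$\psi_1(\alpha)=2+\frac4{\alpha^2}-\chi(\alpha),\qquad \chi(\alpha)=E\operatorname{sech}^2\frac{\varepsilon_i}2=\frac{\sqrt{2\pi}}{\alpha}\,e^{2/\alpha^2}\Bigl\{1-\operatorname{erf}\frac{\sqrt2}{\alpha}\Bigr\}.$$

Suppose that the design has $q$ distinct points, and let $m(\beta)\in\mathbb R^q$ be the vector of their means. The design is *replicated* if each point is used at least twice. It is *saturated* if $q=p$, in which case $m(\mathcal B)$ is open. Outside Section 4, and unless stated otherwise, *unbiased* means integrable and unbiased for all $\beta\in\mathcal B$ and all $\alpha>0$. The letters $c$ and $C$ denote positive constants that may change from line to line.

Define
$$\mathbb S=\{z=u+iv:|v|<\pi/2\},\qquad \rho(z)=\frac{\cosh u}{\cos v},$$
and put $\rho(z)=\max_j\rho(z_j)$ for $z\in\mathbb S^q$. The function $\log\rho$ is convex and nonnegative. Let $\mathcal H_q$ be the class of holomorphic functions $G$ on $\mathbb S^q$ such that
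$$\sup_{z}|G(z)|\,e^{-a\rho(z)}<\infty\quad\text{for every }a>0 .$$

We need two bounds on the density at a complex location $z\in\mathbb S$. We have $\operatorname{Re}\cosh(y-z)=\cos v\cosh(y-u)$ and $|\cosh\{(y-z)/2\}|\le\cosh\{(y-u)/2\}$. Hence
$$|\varphi(y-z;\lambda)|\le(\cos v)^{-1/2}e^{\lambda(1-\cos v)}\varphi(y-u;\lambda\cos v). \tag{3}$$
Using also $\cosh y/(2\cosh u)\le\cosh(y-u)\le2\cosh u\cosh y$, we get
$$|\varphi(y-z;\lambda)|\le\rho(z)\sqrt\lambda\,e^{\lambda}\cosh y\,\exp\Bigl\{-\frac{\lambda\cosh y}{2\rho(z)}\Bigr\}. \tag{4}$$
By analytic continuation, $\int\varphi(y-z;\lambda)\,dy=1$ on $\mathbb S$.

## 3 Unbiased estimators of $\beta$

We begin with two observations $y_1,y_2$ that have the same mean $\mu$. Put $\bar y=(y_1+y_2)/2$, $s=(y_1-y_2)/2$ and $\vartheta(t)=\arctan(\sinh t)$, so that $\cos\vartheta(t)=\vartheta'(t)=\operatorname{sech}t$. For $g\in\mathcal H_1$ define
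$$Ug=\frac{g(y_1)+g(y_2)}2-\frac12\sum_{\pm}\int_0^s\bigl\{g'(y_1-t\pm i\vartheta(t))-g'(y_2+t\pm i\vartheta(t))\bigr\}\,dt. \tag{5}$$
This statistic does not involve $\alpha$, and it is real if $g$ is real on $\mathbb R$. For $G\in\mathcal H_q$, let $UG$ be the result of applying (5) in each variable, using a separate pair of observations with mean $\mu_j$ for the $j$th variable.

**Theorem 1.** *If $G\in\mathcal H_q$, then $UG$ has finite moments of all orders and $E(UG)=G(\mu_1,\dots,\mu_q)$ for all real $\mu_1,\dots,\mu_q$ and all $\alpha>0$.*

*Proof. Step 1: a bound.* Let $M=\max_i\cosh y_i$. Every argument $z$ in (5) satisfies
$$\rho(z)\le\cosh(|\bar y|+|s-t|)\cosh t\le\cosh(|\bar y|+|s|)=M .$$
On the disc of radius $\tfrac12\cos v\ge1/(2M)$ about such a point, $\rho\le4M$. Cauchy's estimate gives $|g'(z)|\le2M\sup_{\rho\le4M}|g|$. Since $|s|\le M$, iterating over the variables yields
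$$|UG|\le(5M^2)^q\sup_{\rho(z)\le4M}|G(z)|, \tag{6}$$
where $M$ is now the maximum over all $2q$ observations. Thus all moments are finite. By Fubini's theorem it suffices to treat $q=1$.

*Step 2: exponentials.* Let $g(z)=e^{i\omega z}$ with $\omega$ real. Then $Ug=e^{i\omega\bar y}h(s)$, where
$$h(s)=\cos\omega s+2\omega\int_0^s\sin\{\omega(s-t)\}\cosh\{\omega\vartheta(t)\}\,dt .$$
The functions $h,h',h''$ grow at most linearly, $h(0)=1$, and $h''+\omega^2h=2\omega^2\cosh(\omega\vartheta)$. By translation we may take $\mu=0$. The density of $(\bar y,s)$ is then
$$\frac{\lambda}{2\pi}(\cosh\bar y+\cosh s)\,e^{-2\lambda(R-1)},\qquad R=\cosh\bar y\cosh s. \tag{7}$$

For integers $j\ge1$, let $k_j$, $h_j$ and $w_j$ be the integrals over $\mathbb R$ of $\cos\omega t$, $h(t)$ and $\cosh\{\omega\vartheta(t)\}$, respectively, against $\operatorname{sech}^jt\,dt$. Since $(\operatorname{sech}^j)''=j^2\operatorname{sech}^j-j(j+1)\operatorname{sech}^{j+2}$, integration by parts gives
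$$j(j+1)k_{j+2}=(j^2+\omega^2)k_j,\qquad j(j+1)h_{j+2}=(j^2+\omega^2)h_j-2\omega^2w_j. \tag{8}$$
Two classical beta integrals (Gradshteyn and Ryzhik, 2007) give
$$k_{j+1}=\frac{2^j}{j!}\Bigl|\Gamma\Bigl(\frac{j+1+i\omega}2\Bigr)\Bigr|^2,$$
$$w_j=\int_{-\pi/2}^{\pi/2}\cosh(\omega v)\cos^{j-1}v\,dv=\frac{\pi(j-1)!}{2^{j-1}}\Bigl|\Gamma\Bigl(\frac{j+1+i\omega}2\Bigr)\Bigr|^{-2}.$$
Hence $w_jk_{j+1}=2\pi/j$. Now put
$$I_j=\iint e^{i\omega\bar y}h(s)(\cosh\bar y+\cosh s)R^{-j-1}\,d\bar y\,ds=k_jh_{j+1}+k_{j+1}h_j .$$
From (8),
$$j(j+1)I_{j+1}=(j^2+\omega^2)I_j-4\pi\omega^2/j .$$
The numbers $e_j=jI_j/(4\pi)-1$ therefore satisfy $e_{j+1}=(1+\omega^2/j^2)e_j$, so $|e_j|$ is nondecreasing. By Laplace's method, $\sqrt j\,k_j$ and $\sqrt j\,h_j$ both tend to $\sqrt{2\pi}$, so $e_j\to0$. It follows that $I_j=4\pi/j$ for all $j$ and all $\omega$.

Comparing with $\omega=0$, we see that the finite complex measure
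$$\{e^{i\omega\bar y}h(s)-1\}(\cosh\bar y+\cosh s)R^{-2}\,d\bar y\,ds$$
annihilates every polynomial in $1/R$. By the Weierstrass theorem it annihilates $R^2e^{-2\lambda R}$, which is a continuous function of $1/R\in[0,1]$. In view of (7), $E(Ug)=1=g(0)$.

*Step 3: general $g$.* For $0<r<1$ let $g_r(z)=g(r^2z)\exp\{-(1-r)\cosh rz\}$, and choose $v_1\in(\pi/2,\pi/(2r))$. On $|v|\le v_1$ the function $g_r$ is holomorphic and decays doubly exponentially. Its Fourier transform is therefore $O(e^{-v_1|\omega|})$. By (6), $|Ue^{i\omega z}|\le5M^2e^{\pi|\omega|/2}$. Fourier inversion, Fubini's theorem and Step 2 now give $E(Ug_r)=g_r(\mu)$.

As $r\to1$, $g_r\to g$ locally uniformly on $\mathbb S$. Also $|g_r(z)|\le|g(r^2z)|$ and $\rho(r^2z)\le\rho(z)$. The result follows from (6) and dominated convergence. ∎

For example, $g(z)=e^z$ gives an exactly unbiased estimator of the Birnbaum–Saunders median from two lifetimes:
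$$\bar T+2\bar T\log\bar T-T_1\log T_1-T_2\log T_2,\qquad \bar T=(T_1+T_2)/2 .$$
It is negative when the two lifetimes are very different.

Two observations cannot be reduced to one. Suppose that $\delta(y)$ is unbiased for $g(\mu)$ for all $\mu$ and $\alpha$. Uniqueness of the Laplace transform in $\lambda$ gives $\delta(\mu+s)+\delta(\mu-s)=2g(\mu)$ for almost every $s$. Thus $\delta(y_1)+\delta(y_2)=2g(\bar y)$ almost everywhere. Taking the mixed derivative in the sense of distributions shows that $g$ is affine.

We now return to model (1). Let $\tau(\beta)$ be a real parameter, such as a component of $\beta$.

**Theorem 2.**

(a) *For any design, if $\tau$ has an unbiased estimator, then $\tau=G\circ m$ for some $G$ holomorphic on $\mathbb S^q$.*

(b) *For a replicated saturated design, $\tau$ has an unbiased estimator if and only if $\tau=G\circ m$ for some $G\in\mathcal H_q$.*

(c) *For any replicated design, the condition in (b) is sufficient. Moreover, $\tau$ has an unbiased estimator bounded in modulus by a polynomial in the $T_i$ and $1/T_i$ if and only if $\tau=G\circ m$ for some holomorphic $G$ bounded in modulus by a polynomial in $\rho$.*

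*Proof.* The sufficiency statements follow from Theorem 1 and (6), applied to $\operatorname{Re}UG$.

Let $\delta$ be unbiased. Its integrability for every $\alpha$ implies that $\int|\delta|\exp(-a\sum_i\cosh y_i)\,dy<\infty$ for every $a>0$. Let $j(i)$ be the design point of observation $i$. By (4),
$$F(z,\lambda)=\int\delta(y)\prod_{i=1}^n\varphi(y_i-z_{j(i)};\lambda)\,dy \tag{9}$$
is holomorphic on $\mathbb S^q$ for each $\lambda>0$, and $F(m(\beta),\lambda)=\tau(\beta)$. This proves (a).

If the design is saturated, the functions $F(\cdot,\lambda)$ agree on an open subset of $\mathbb R^q$. They therefore all equal one function $G$, and we may choose $\lambda$ separately at each $z$. Taking $\lambda=a\rho(z)$ in (4) gives $|G(z)|\le C_a\,\rho(z)^{3n/2}e^{na\rho(z)}$. Since $a$ is arbitrary, $G\in\mathcal H_q$. This proves (b).

For (c), take $G=F(\cdot,1)$ and apply (3). Under the density $\varphi(y-u;\cos v)$ we have $\cosh y\le\rho(z)(2+Z^2)$ with $Z$ standard normal. A polynomial bound on $\delta$ thus gives a polynomial bound on $G$. ∎

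Exact unbiasedness need not cost first-order efficiency. For saturated designs, the hypothesis on $G$ in the next theorem holds whenever $\beta$ has an unbiased estimator, by Theorem 2 and the chain rule.

**Theorem 3.** *Let the $q$ design points be fixed, with replication numbers satisfying $n_j/n\to w_j>0$. Suppose that $G=(G_1,\dots,G_q)$ has components in $\mathcal H_q$, is real on $\mathbb R^q$, satisfies $G(m(\beta))=(\beta,0)$, and has nonsingular Jacobian on $m(\mathcal B)$. Then, for large $n$, there is an unbiased estimator $\check\beta$ such that $n\{\operatorname{Cov}(\check\beta)-K_\beta^{-1}\}\to0$ at every $(\beta,\alpha)$.*

*Proof.* Write $\mu=m(\beta)$, $W=\operatorname{diag}(w_j)$ and $k=\lfloor n^{2/3}\rfloor$. At each design point set aside three subsamples of size $2k$, leaving $N_j$ observations.

Let $\mu_j^*$ be the mean of the first subsample, and let $\alpha_j^{*2}$ be the average of $4\sinh^2\{(y_i-\mu_j^*)/2\}$ over it. Take one scoring step on the $N_j$ remaining observations:
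$$\hat\mu_j=\mu_j^*+\frac1{N_j}\sum_i\xi(y_i-\mu_j^*;\alpha_j^*),\qquad \xi(y;\alpha)=\frac{4\alpha^{-2}\sinh y-2\tanh(y/2)}{\psi_1(\alpha)} .$$
Because $\psi_1\ge1+4/\alpha^2$, the two coefficients of $\xi$ are bounded smooth functions of $\alpha$. The difference $\hat\mu_j-\mu_j$ is an odd function of the errors, so $\hat\mu_j$ is unbiased.

At the true $\alpha$ we have $E\xi'=1$ and $E\xi^2=4/\psi_1$. The errors of $\mu_j^*$ and $\alpha_j^*$ are $O(n^{-1/3})$ in every $L^r$, and $\mu_j^*$ has bounded exponential moments. Taylor's formula, applied conditionally on the first subsample, gives
$$\hat\mu_j-\mu_j=\frac1{N_j}\sum_i\xi(\varepsilon_i;\alpha)+O_{L^2}(n^{-2/3}).$$
Hence $n\operatorname{Cov}(\hat\mu)\to(4/\psi_1)W^{-1}$.

Let $\tilde\mu$ be the vector of means of the second subsamples. Let $J_1$ and $J_2$ be the first $p$ and last $q-p$ rows of the Jacobian of $G$. Evaluate
$$B=J_1W^{-1}J_2^\top(J_2W^{-1}J_2^\top)^{-1}$$
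at $\tilde\mu$, and replace it by zero if it is undefined or has norm above $n$. Put $\Phi=[\,I,\,-B\,]G$, or $\Phi=G$ if $q=p$. With a dot denoting the Jacobian, define
$$A(z)=\int_0^1\dot\Phi\bigl(\tilde\mu+t(z-\tilde\mu)\bigr)\,dt .$$
Then $\beta=\Phi(\mu)=\Phi(\tilde\mu)+A(\mu)(\mu-\tilde\mu)$. Cauchy's estimate and the convexity of $\log\rho$ give, for every $a>0$,
$$|A(z)|\le C_a(1+|B|)\exp\{a\rho(\tilde\mu)+a\rho(z)\}. \tag{10}$$

Let $\hat A$ be the average of $UA$ over $k$ disjoint systems of pairs from the third subsamples, and set $\check\beta=\Phi(\tilde\mu)+\hat A(\hat\mu-\tilde\mu)$. Then
$$\check\beta-\beta=\hat A(\hat\mu-\mu)+\{\hat A-A(\mu)\}(\mu-\tilde\mu).$$
Here $\hat\mu$ is independent of $(\hat A,\tilde\mu)$, and $E(\hat A\mid\tilde\mu)=A(\mu)$ by Theorem 1. So $\check\beta$ is unbiased.

By Jensen's inequality, $E\,e^{a\rho(\tilde\mu)}$ is bounded in $n$ for small $a$. Also $B$ is bounded outside an event of probability $O(e^{-ck})$, on which $|B|\le n$. By (6) and (10), the second term above is $O_{L^2}(n^{-2/3})$, and $\hat A$ converges in $L^2$ to $L=J_1-BJ_2$ evaluated at $\mu$.

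Finally, $L\dot m=I$ and $J_2W^{-1}L^\top=0$, while $\ker J_2$ is the range of $\dot m$. Therefore $L=(\dot m^\top W\dot m)^{-1}\dot m^\top W$, and
$$n\operatorname{Cov}(\check\beta)\to(4/\psi_1)(\dot m^\top W\dot m)^{-1}=\lim nK_\beta^{-1}.\qquad∎$$

## 4 Smallest attainable bias

We now measure the bias that must remain when a singularity lies inside the strip. In this section $p=q=1$, $\mathcal B=\mathbb R$, and $\mu=f(\beta)$ is a bijection of $\mathbb R$ with inverse $\beta=g(\mu)$. We assume the following for some $0<d<\infty$.

**(F)** The derivative $g'$ is bounded, and $g''(\mu)=\int e^{i\omega\mu}\sigma(d\omega)$ for a complex measure $\sigma$ with $\int e^{v|\omega|}\,|\sigma|(d\omega)<\infty$ for every $v<d$. The function $g$ has no holomorphic extension to a strip $|\operatorname{Im}z|<d'$ with $d'>d$.

For known $\alpha$, define
$$b_n=\inf\Bigl\{\sup_\beta|E\delta-\beta|\ :\ \sup_\beta E(\delta-\beta)^2\le1\Bigr\}.$$
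Define $b_n^*$ in the same way, with both suprema taken also over $0<\alpha\le\alpha_1$. Both classes of estimators are nonempty for large $n$, since they contain $g$ evaluated at the sample mean. We call a sequence $\delta_n$ *efficient* if $nE(\delta_n-\beta)^2\to4g'(\mu)^2/\psi_1(\alpha)$ uniformly in $\beta$. This limit equals $nK_\beta^{-1}$.

Write $\varphi(y)=\varphi(y;\lambda)$. For $|v|<\pi/3$ put $\kappa=2\cos v-1>0$. Direct calculation gives
$$\frac{|\varphi(y-iv)|^2}{\varphi(y)}=\kappa^{-1/2}e^{\lambda(1-\kappa)}\Bigl\{1-\frac{1-\kappa}4\operatorname{sech}^2\frac y2\Bigr\}\varphi(y;\lambda\kappa). \tag{11}$$
The integral of (11) is $e^{2\Lambda(v)}$, where
$$\Lambda(v)=\frac{1-\kappa}{2\alpha^2}-\frac14\log\kappa+\frac12\log\Bigl\{1-\frac{1-\kappa}4\,\chi\Bigl(\frac{\alpha}{\sqrt\kappa}\Bigr)\Bigr\}. \tag{12}$$
The function $\Lambda$ is smooth and even. It vanishes at $0$, is positive elsewhere, and tends to infinity as $v\to\pi/3$.

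**Theorem 4.** *Assume (F).*

(a) *If $d<\pi/3$, then $\limsup_n n^{-1}\log b_n=-\gamma_\alpha(d)$, where*
$$\gamma_\alpha(d)=\min_{d<v<\pi/3}\frac{d\,\Lambda(v)}{v-d}. \tag{13}$$
*For known $\alpha$, some efficient sequence has bias at most $\exp\{-n\gamma_\alpha(d)+o(n)\}$, uniformly in $\beta$.*

(b) *If $d>\pi/3$ and $\alpha$ is known, some efficient sequence is exactly unbiased for large $n$. In particular, $b_n=0$ for large $n$.*

(c) *If $d<\pi/2$, then*
$$\limsup_n\frac{\log b_n^*}n\ge-\inf_{d<v<\pi/2}\frac{d\,\Lambda_1(v)}{v-d},\qquad \Lambda_1(v)=\frac12\log\sec v+\frac{\sec v-1}{\alpha_1^2}.$$
*If $d>\pi/2$, then $b_n^*=0$ for large $n$.*

The upper bounds rest on two lemmas about unbiased estimation of $e^{i\omega\mu}$ for known $\alpha$. In both, the $L^2$ norm of the estimator does not depend on $\mu$.

**Lemma 1.** *Let $0<v<\pi/3$ and $t=\Lambda'(v)$. For all large $k$, there is an unbiased estimator of $e^{ikt\mu}$ from $k$ observations with $L^2$ norm at most $C\exp[k\{tv-\Lambda(v)\}]$, where $C$ does not depend on $k$.*

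*Proof.* Let $L(z)=\prod_{i\le k}\varphi(y_i-z)$, and consider the Pitman-type estimator
$$\Psi=\int e^{iktu}L(u)\,du\Big/\int L(u)\,du .$$
Adding $\mu$ to each observation multiplies $\Psi$ by $e^{ikt\mu}$. In $E_0(\Psi\bar\Psi)$, write out the numerator of $\bar\Psi$ and substitute $y_i\mapsto y_i+u$. This gives $E_0|\Psi|^2=E_0\Psi$. Hence $\Psi/E_0|\Psi|^2$ is unbiased, with squared norm $1/E_0|\Psi|^2$. It remains to bound $E_0|\Psi|^2$ from below.

Let $\nu$ be the symmetric law with density proportional to (11), and let the $y_i$ be independent with law $\nu$. Write $\ell=\log\varphi$, $t_0=0$ and $t_v=t$. For $w\in\{0,v\}$ put
$$Q_w(u)=it_wu+\frac1k\sum_i\{\ell(y_i-u-iw)-\ell(y_i-iw)\}.$$
Moving the contour in the numerator of $\Psi$ to $\operatorname{Im}z=v$ gives
$$\Psi=e^{-ktv}\,\frac{L(iv)}{L(0)}\,\frac{\int e^{kQ_v(u)}\,du}{\int e^{kQ_0(u)}\,du}. \tag{14}$$
The function $\operatorname{Re}\ell'(y-iw)$ is odd in $y$. Differentiating the integral of (11) gives $E_\nu\operatorname{Im}\ell'(y-iv)=\Lambda'(v)$. Thus $E_\nu Q_w'(0)=0$, and $X_w=\sqrt k\,Q_w'(0)$ is bounded in probability.

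We next show that $u=0$ dominates both integrals, even when $\varphi$ is bimodal. Up to a constant,
$$\operatorname{Re}\ell(y-iw)=\tfrac12\log(\cosh y+\cos w)-\lambda\cos w\cosh y .$$
By the symmetry of $\nu$ and the concavity of the logarithm,
$$E_\nu\log\{\cosh(y-u)+\cos w\}\le E_\nu\log(\cosh y\cosh u+\cos w)\le E_\nu\log(\cosh y+\cos w)+\cosh u-1 .$$
Therefore
$$E_\nu\operatorname{Re}Q_w(u)\le-c_w(\cosh u-1),\qquad c_w=\lambda\cos w\,E_\nu\cosh y-\tfrac12 .$$
The factor in braces in (11) increases with $|y|$, so $E_\nu\cosh y\ge1+1/(2\lambda\kappa)$. As $\cos w\ge\kappa$, we obtain $c_w>0$. The number $H_w=-E_\nu Q_w''(0)$ is real by symmetry, and $H_w\ge c_w$.

The function $\ell''(y-u-iw)/\cosh u$ is continuous in $u\in[-\infty,\infty]$ and bounded in modulus by $C\cosh y$. The uniform law of large numbers gives
$$\sup_u|Q_w''(u)-E_\nu Q_w''(u)|/\cosh u\to0$$
in probability. Integrating twice, we find that, with probability tending to one,
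$$\operatorname{Re}Q_w(u)\le|Q_w'(0)|\,|u|-\tfrac12c_w(\cosh u-1)\quad\text{for all }u .$$
The substitution $u=x/\sqrt k$ and dominated convergence now yield
$$\sqrt k\int e^{kQ_w(u)}\,du=\sqrt{2\pi/H_w}\,\exp\{X_w^2/(2H_w)\}+o_P(1).$$
So, for large $k$, the last ratio in (14) has modulus at least $c$ on a set $\mathcal A$ of $\nu^{\otimes k}$-probability at least $1/2$. Finally,
$$E_0|\Psi|^2\ge c^2e^{-2ktv}\int_{\mathcal A}\frac{|L(iv)|^2}{L(0)}\,dy\ge\tfrac12c^2e^{-2k\{tv-\Lambda(v)\}}.\qquad∎$$

**Lemma 2.** *For every real $\omega$, there is an unbiased estimator of $e^{i\omega\mu}$ from two observations with $L^2$ norm at most $C(1+|\omega|)^{1/4}e^{\pi|\omega|/3}$.*

*Proof.* Theorem 1 covers bounded $\omega$, and conjugation covers negative $\omega$, so let $\omega\to+\infty$. Put $\zeta=2\lambda\cosh s$, $\zeta_0=2\omega/\sqrt3$ and $\mathcal A=\{\zeta_0\le\zeta\le\zeta_0+1\}$. The statistic $e^{i\omega\bar y}1_{\mathcal A}$ has mean $a_\omega e^{i\omega\mu}$ for a constant $a_\omega$.

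To compute $a_\omega$ from (7), move the integral over $\bar y$ to the line $\bar y=u+i\pi/3$. The exponent $i\omega\bar y-\zeta\cosh\bar y$ becomes
$$-\frac{\pi\omega}3-\frac\zeta2\cosh u+i\Bigl(\omega u-\frac{\sqrt3}2\zeta\sinh u\Bigr).$$
With $u=x/\sqrt\zeta$, its imaginary part tends to zero for fixed $x$. Dominated convergence gives, uniformly on $\mathcal A$,
$$\int(\cosh\bar y+\cosh s)\,e^{i\omega\bar y-\zeta\cosh\bar y}\,d\bar y\sim\cosh s\,\sqrt{4\pi/\zeta}\;e^{-\pi\omega/3-\zeta/2}.$$
Without the factor $e^{i\omega\bar y}$, the integral is asymptotic to $\cosh s\,\sqrt{2\pi/\zeta}\,e^{-\zeta}$.

On $\mathcal A$ we have $\cosh s\asymp\omega$, and $s$ ranges over a set of length $\asymp1/\omega$. Hence
$$|a_\omega|\asymp\omega^{-1/2}e^{-\pi\omega/3-\zeta_0/2},\qquad P(\mathcal A)\asymp\omega^{-1/2}e^{-\zeta_0}.$$
The estimator $e^{i\omega\bar y}1_{\mathcal A}/a_\omega$ has norm $P(\mathcal A)^{1/2}/|a_\omega|\asymp\omega^{1/4}e^{\pi\omega/3}$. ∎

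*Proof of Theorem 4. Lower bounds.* Suppose that $\limsup n^{-1}\log b_n<-\gamma_\alpha(d)$. Then there are $\gamma>\gamma_\alpha(d)$ and, for all large $n$, estimators $\delta_n$ with MSE at most $1$ and bias at most $e^{-n\gamma}$. Let $F_n(z)$ be the integral (9) for $\delta_n$. The Cauchy–Schwarz inequality under the mean $u$ gives
$$\int|\delta_n-g(u)|\prod_i|\varphi(y_i-u-iv)|\,dy\le e^{n\Lambda(v)},\qquad|v|<\pi/3 .$$
The absolute integral in (9) is thus locally bounded, so $F_n$ is holomorphic in this strip, and
$$|F_n(u+iv)-g(u)|\le e^{n\Lambda(v)}. \tag{15}$$

Let $v$ attain the minimum in (13). The difference $F_{n+1}-F_n$ is bounded on $|\operatorname{Im}z|\le v$. Its modulus is at most $2e^{(n+1)\Lambda(v)}$ on the boundary lines and at most $2e^{-n\gamma}$ on $\mathbb R$. By the three-lines theorem, $\sum_n(F_{n+1}-F_n)$ converges locally uniformly on
$$|\operatorname{Im}z|<\frac{v\gamma}{\gamma+\Lambda(v)} .$$
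This half-width exceeds $d$, because $\gamma(v-d)>d\Lambda(v)$. The limit of $F_n$ is a holomorphic extension of $g$ to this strip, contrary to (F).

For the lower bound in (c), fix $v\in(d,\pi/2)$ and take $\lambda=1/(\alpha_1^2\cos v)$ in (9). If $|v'|\le v$, then $\lambda\cos v'\ge\alpha_1^{-2}$. So (3) and the MSE bound give $|F_n(u+iv')-g(u)|\le e^{n\Lambda_1(v)}$. The same argument applies.

*Upper bounds.* Set aside three subsamples of size $\lfloor n^{2/3}\rfloor$, with means $\tilde\mu,\tilde\mu_1,\tilde\mu_2$. Let $\hat\mu$ be the Pitman estimator of $\mu$ from the remaining $N$ observations. In a location family with finite variance and finite Fisher information $I$, this estimator is unbiased and $N\operatorname{Var}(\hat\mu)\to1/I$ (Port and Stone, 1974). Here $I=\psi_1/4$.

Suppose that the same $N$ observations provide unbiased estimators $V_\omega$ of $e^{i\omega\mu}$ with
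$$\|V_\omega\|_2\le Ce^{d'|\omega|}\quad\text{for }|\omega|\le\Omega_n, \tag{16}$$
where $0<d'<d$ and $C$ do not depend on $n$. Define
$$\hat R=\operatorname{Re}\int_0^1(1-r)\int_{|\omega|\le\Omega_n}e^{i(1-r)\omega\tilde\mu}\,V_{r\omega}\,\sigma(d\omega)\,dr,$$
$$\delta_n=g(\tilde\mu)+g'(\tilde\mu)(\hat\mu-\tilde\mu)+(\tilde\mu_1-\tilde\mu)(\tilde\mu_2-\tilde\mu)\hat R .$$
By (F) and (16), the second moment of $\hat R$ given the three subsamples is uniformly bounded. Compare $\delta_n$ with Taylor's formula
$$g(\mu)=g(\tilde\mu)+g'(\tilde\mu)(\mu-\tilde\mu)+(\mu-\tilde\mu)^2\int_0^1(1-r)\,g''\bigl((1-r)\tilde\mu+r\mu\bigr)\,dr .$$
Uniformly in $\mu$, we obtain
$$\delta_n-\beta=g'(\mu)(\hat\mu-\mu)+O_{L^2}(n^{-2/3}),\qquad |E\delta_n-\beta|\le C\,|\sigma|\{|\omega|>\Omega_n\}. \tag{17}$$
In particular, $\delta_n$ is efficient. If $d>\pi/3$, Lemma 2 gives (16) with $\Omega_n=\infty$, which proves (b).

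Now let $d<\pi/3$ and fix $0<t<\gamma_\alpha(d)/d$. The function $tv-\Lambda(v)$ attains its maximum over $[0,\pi/3)$ at an interior point $v$, where $\Lambda'(v)=t$. At this point $tv-\Lambda(v)<dt$. This follows from (13) if $v>d$, and from $\Lambda(v)>0$ otherwise. By Lemma 1 we can fix $d'<d$ and $k$ such that $k$ observations estimate $e^{ikt\mu}$ without bias and with norm at most $e^{d'kt}$.

For $0\le\omega\le t(N-2)$, write $\omega=jkt+\omega'$ with $j$ an integer and $0\le\omega'<kt$. Multiply $j$ independent copies of that estimator by $Ue^{i\omega'z}$, computed from two further observations. Use conjugates for negative $\omega$. This gives (16) with $\Omega_n=t(N-2)$. By (F) and (17), the bias is at most $e^{-dtn+o(n)}$. Letting $t$ increase to $\gamma_\alpha(d)/d$ sufficiently slowly with $n$ completes (a).

Finally, let $d>\pi/2$. Then $g'$ is bounded on $\mathbb S$, so $g\in\mathcal H_1$ and (5) gives $|Ug-g(\mu)|\le C(|\varepsilon_1|+|\varepsilon_2|)$. Since $|\varepsilon_i|\le\alpha|Z_i|$, the average of $Ug$ over disjoint pairs is unbiased with MSE at most $C\alpha_1^2/n$. This completes (c). ∎

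Expanding (12) gives $\Lambda(v)\sim\psi_1(\alpha)v^2/8$, and hence $\gamma_\alpha(d)\sim\psi_1(\alpha)d^2/2$ as $d\to0$. At the other end, $\gamma_\alpha(d)\to\infty$ as $d\to\pi/3$.

## 5 Special models

First, consider the models used by Lemonte and Cordeiro (2009). Each has the form
$$f(x;\beta)=\text{(linear terms)}+\beta_{p-1}\,h(x;\beta_p),$$
with $h$ real-analytic in $\beta_p$ on an interval. The choices of $h$ are $e^{\beta_px}$, $x/(\beta_p+x)$ and $e^{\beta_p/x}$. If $\beta_p$ had an unbiased estimator, Theorem 2(a) would give $G(m(\beta))=\beta_p$. By real-analyticity this identity would persist at $\beta_{p-1}=0$, where its left side does not depend on $\beta_p$. Hence $\beta_p$ has no unbiased estimator for any design, even if $\mathcal B$ stays away from $\beta_{p-1}=0$.

As a second example, consider the Coffin–Manson–Basquin strain–life law (Suresh, 1998). It expresses the log strain amplitude in terms of the log median life $\mu$ as
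$$g(\mu)=\log\bigl(A_1e^{-c_1\mu}+A_2e^{-c_2\mu}\bigr),\qquad A_1,A_2>0,\quad0<c_1<c_2 .$$
Suppose that the material constants are known, that $x_i$ is the nominal log strain, and that $e^\beta$ is an unknown strain concentration factor. Then $f(x;\beta)=g^{-1}(x+\beta)$. Put $d=\pi/(c_2-c_1)$ and $u_*=(d/\pi)\log(A_2/A_1)$, so that
$$g(z)=\log A_1-c_1z+\log\bigl\{1+e^{-\pi(z-u_*)/d}\bigr\}.$$
The singularities nearest the real axis are $u_*\pm id$.

**Corollary.** *In this model, with any replicated design, $\beta$ has an unbiased estimator if and only if $c_2-c_1\le2$. In that case Theorem 3 applies under proportional replication. With one design point and known $\alpha$, we have $b_n=0$ for large $n$ if $c_2-c_1<3$, and $b_n=\exp\{-n\gamma_\alpha(d)+o(n)\}$ if $c_2-c_1>3$.*

*Proof.* Let $d\ge\pi/2$. For $z\in\mathbb S$, the number $w=e^{-\pi(z-u_*)/d}$ has $|\arg w|\le2|v|$, so $|1+w|\ge\cos v$. Hence $|g|\le C(1+\log\rho)$ and $g\in\mathcal H_1$. The functions $G_1=g(z_1)-x_1$ and $G_j=g(z_j)-x_j-G_1$, $j\ge2$, meet the conditions of Theorems 2 and 3.

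Let $d<\pi/2$, and suppose that $G(m(\beta))=\beta$ with $G$ holomorphic on $\mathbb S^q$. For large $\operatorname{Re}w$, $g^{-1}(w)$ is holomorphic and equals $(\log A_2-w)/c_2+o(1)$. We can therefore continue the identity along the real axis to a large $\beta_0$, and then vertically to $\beta_0-ic_2d$, with $m(\beta)$ staying in $\mathbb S^q$. For $u<u_*$,
$$g(u+id)=\log\bigl(A_2e^{-c_2u}-A_1e^{-c_1u}\bigr)-ic_2d,$$
and the real part decreases from $+\infty$ to $-\infty$ with nonzero derivative. So we can continue horizontally to $\operatorname{Re}\beta\to-\infty$. Each component of $m(\beta)$ then tends to $u_*+id\in\mathbb S$. Thus $G(m(\beta))$ stays bounded while $\beta$ does not, a contradiction.

With one design point we may take $x=0$. Condition (F) holds with
$$\sigma(d\omega)=e^{-i\omega u_*}\frac{\omega}{2\sinh(\omega d)}\,d\omega .$$
By Theorem 4, it only remains to replace the upper limit by a limit when $d<\pi/3$. Let $k$ be an entire function whose Fourier transform is smooth, nonnegative, nonzero and supported in $[-1,1]$. Put $k_\omega(z)=e^{-i\omega(z-u_*)}k(z-u_*)$. Then
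$$\int g\,k_\omega''=\int g''k_\omega\ge c\,e^{-\omega d}\qquad(\omega\ge2).$$

Take an estimator with MSE at most $1$, maximal bias $b$ and mean function $F_n$. Let $v$ attain the minimum in (13). Moving the contour to $\operatorname{Im}z=-v$ and using (15) gives $|\int F_nk_\omega''|\le C\omega^2e^{n\Lambda(v)-\omega v}$. Also $|\int(F_n-g)k_\omega''|\le C\omega^2b$. Now choose $\omega=nt$ with $t>\Lambda(v)/(v-d)$. For large $n$ these three inequalities give $b\ge cn^{-2}e^{-dtn}$. Letting $t$ decrease to $\gamma_\alpha(d)/d$ finishes the proof. ∎

For metals $c_2-c_1$ is typically about $1/2$, well inside the range where the bias can be removed. With normal errors of unknown variance, the analogue of (9) is entire, and the same continuation rules out an unbiased estimator for every $c_2-c_1$. So when $c_2-c_1\le2$, Birnbaum–Saunders lifetimes allow an exact correction that lognormal lifetimes do not.

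## 6 Conclusions

For replicated saturated designs, the correction of Lemonte and Cordeiro can be replaced by an exact one precisely when the components of the inverse regression map extend to functions in $\mathcal H_q$. Two observations per point then suffice, and under proportional replication the asymptotic covariance of the MLE can be kept. In the one-parameter setting of Section 4, knowing $\alpha$ lowers the critical half-width from $\pi/2$ to $\pi/3$, and below $\pi/3$ the best exponential rate is (13).

Three limitations remain. For designs without replication we have only a necessary condition. For unknown $\alpha$ and $d<\pi/2$ we have a lower bound on the bias but not its exact rate. We have also not compared the finite-sample mean squared errors of the new estimators with those of the corrected MLEs.
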